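# Exploring the Scaling Law of Representativeness for Randomly Pruned Training Nodes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of data pruning for node classification scores a subset of $k$ training nodes by two quantities. One is its bottleneck distance to the test nodes. The other is the fraction of the test set that cannot be routed to it within that distance under equal capacities. No guarantee has been available for the second quantity, even for random pruning. We determine its worst case over all graphs and all $f$-dimensional features. For a random split with at least $k$ test nodes, the answer is
$$\Theta\Big(\min\Big\{1,\ \frac1{\sqrt{\log k}}+\frac{\kappa_f}{\log k}\Big\}\Big),$$
where $\kappa_f$ is the strict kissing number and the constants are universal. Whenever $\kappa_f=o(\sqrt{\log k})$, the worst case over all split sizes is $(1+o(1))\sqrt{2/(\pi\log_2k)}$. If routing may use a multiple of the bottleneck distance, then $\sqrt2$ is the exact threshold for a dimension-free guarantee. Our main tool is a tight bound for matchings across a random bipartition of a graph with no large induced star. We also give a guarantee under arbitrary distribution shift.

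## 1 INTRODUCTION

Data pruning lowers the cost of training graph neural networks (GNNs) by keeping only some of the training nodes. The study [1] proposes that the kept subset $\mathcal S$ should be both hard and representative. It measures hardness by the bottleneck distance $\Delta(\mathcal S)$, the smallest radius at which $\mathcal S$ covers the test nodes. It measures representativeness by $flow(\mathcal S)$, a maximum flow along edges no longer than that same radius. Its generalization bound contains the additive term $(k-flow(\mathcal S))/k$, where $k=|\mathcal S|$.

However, [1] does not bound this term for any pruning method. The term is unusual because the subset sets its own radius. As $k$ grows, there are more nodes to route to, but the admissible edges get shorter. Hence the law of large numbers does not make the term vanish, even if training and test nodes have the same distribution.

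We study random pruning, the baseline against which other methods are judged, and ask three questions:

(1) Once a random subset covers the test nodes, must it also represent them? At what rate?

(2) How does the answer depend on the feature dimension, and can a slightly larger radius remove the dependence?

(3) What remains true under distribution shift?

We answer the first two up to universal constants, simultaneously in the budget, the dimension and the radius. The node representations are arbitrary, so the results allow any dependence created by message passing. For the third, we show that random pruning inherits the representativeness of the full training set, up to an explicit loss.

## 2 BACKGROUND AND RELATED WORKS

**Node classification.** As in [1], there are $n$ training nodes $\mathcal V^{(\mathrm{tr})}$ and $m$ test nodes $\mathcal V^{(\mathrm{ts})}$. Node $i$ is represented by the row $H_i\in\mathbb R^f$ of the propagated feature matrix $H=(\tilde D^{-1}\tilde A)^dX$. Every point configuration arises this way, for instance from an edgeless graph. For $\mathcal S\subseteq\mathcal V^{(\mathrm{tr})}$,
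$$\Delta(\mathcal S)=\max_{i\in\mathcal V^{(\mathrm{ts})}}\min_{j\in\mathcal S}\|H_i-H_j\|_2 .$$

**Definition 2.1** (Deficiency). An *$r$-plan* is a nonnegative matrix $\pi$ on $\mathcal V^{(\mathrm{ts})}\times\mathcal S$, supported on pairs at distance at most $r$, with row sums at most $1/m$ and column sums at most $1/|\mathcal S|$. The *deficiency* $\mathrm{def}_r(\mathcal S)$ is one minus the largest total mass of an $r$-plan.

The deficiency is nonincreasing in $r$, and $\mathrm{def}_{\Delta(\mathcal S)}(\mathcal S)=(k-flow(\mathcal S))/k$.

Other radii serve equally well in Lemma 2 of [1]. Suppose the $|\mathcal Y|$ class probabilities are $\lambda$-Lipschitz, and the scores of a classifier $h$ change by at most $\gamma/4$ over distance $r$. Comparing expected margin losses along a plan, and charging one for each unit of unrouted mass, gives
$$\mathcal L^{\gamma/2}_{\mathcal V^{(\mathrm{ts})}}(h)-\mathcal L^{\gamma}_{\mathcal S}(h)\le \mathrm{def}_r(\mathcal S)+|\mathcal Y|\lambda r .$$

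**Data pruning.** The flow was introduced in [1] to replace an assumption of Ma, Deng and Mei [2], namely that training nodes have disjoint, equally large sets of nearby test nodes. Ayed and Hayou [3] explain the strength of random pruning through limitations of score-based methods. Neither [2] nor [3] estimates the deficiency.

**Covering and matching.** The radius needed for a perfect matching of random points is known up to constants for uniform samples [4, 5] and for densities bounded above and below [6]. Higgs, Penrose and Yang [7] find limit laws for the two-sample covering radius. Raz and Pérez-Giménez [8] announced that, for uniform points in a cube of dimension at least three, a perfect matching appears once no point is isolated. These results need a regular distribution in a fixed dimension.

The closest distribution-free tool is the partition argument going back to Dudley [9]. A partition into $P$ cells of diameter $r$ gives expected deficiency $O(\sqrt{P/k})$. However, cutting a unit ball into cells of diameter $\rho$ takes at least $(2/\rho)^f$ cells, by the isodiametric inequality. That approach therefore loses a factor exponential in $f$ for every $\rho<2$. We show that the true dependence is additive and is governed by a packing number.

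**Definition 2.2.** Let $\kappa_f(\rho)$ be the largest number of points in the closed unit ball of $\mathbb R^f$ with all pairwise distances greater than $\rho$. The *strict kissing number* is $\kappa_f=\kappa_f(1)$.

Such numbers also limit overlaps in Stone's analysis of nearest-neighbor rules [10].

Throughout, $\ell=\log_2k$ and $\bar\ell=\lceil\ell\rceil$. The letters $c,C$ denote positive universal constants that may change between lines, and $k$ exceeds a universal constant.

## 3 OBSERVATION OF A LOGARITHMIC LAW

Fix the representations of $n+m$ nodes. Split the nodes uniformly at random into $n$ training and $m$ test nodes, and keep a uniformly random set $\mathcal S$ of $k$ training nodes. Define
$$\Gamma=\sup_{H\in\mathbb R^{(n+m)\times f}}\mathbb E\,\mathrm{def}_{\rho\Delta(\mathcal S)}(\mathcal S).$$
The case $\rho=1$ is exactly the term in [1].

**Theorem 1.** *Let $n,m\ge k$, $f\ge1$, $\rho\ge1$ and $\kappa=\kappa_f(\rho)$. Then*
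$$c\min\Big\{1,\frac1{\sqrt\ell}+\frac\kappa\ell\Big\}\ \le\ \Gamma\ \le\ \sqrt{\frac2{\pi\ell}}+C\Big(\frac\kappa\ell+\frac{\sqrt\kappa}{\ell^{3/4}}\Big).$$
*If $n=m=k$, then $\Gamma\ge\sqrt{2/(\pi\ell)}-C/\ell$. If $k\to\infty$ and $\kappa/\ell\to\infty$, then $\Gamma\to1$.*

The last term of the upper bound is the geometric mean of $1/\sqrt\ell$ and $\kappa/\ell$. Since $\Gamma\le1$, the two sides agree up to a universal factor. In particular, as $k\to\infty$, we have $\Gamma\to0$ if and only if $\kappa=o(\log k)$.

Classical facts about spherical codes, including Rankin's bounds [11], now answer the second question for each fixed $\rho$.

| Radius | $\kappa_f(\rho)$ | Behavior of $\Gamma$ |
|---|---|---|
| $1\le\rho<\sqrt2$ | $e^{\Theta_\rho(f)}$ | changes from $o(1)$ to $1-o(1)$ at $f=\Theta_\rho(\log\log k)$ |
| $\rho=\sqrt2$ | $f+1$ | $\Theta(\min\{1,\ell^{-1/2}+f/\ell\})$ |
| $\rho>\sqrt2$ | less than $\rho^2/(\rho^2-2)$ | at most $(1+o(1))\sqrt{2/(\pi\ell)}$, uniformly in $f$ |

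## 4 HARD INSTANCES FOR RANDOM PRUNING

Two constructions give the lower bounds. Appendix A.1 contains the calculations.

**Small clusters rule out a power law.** Place the nodes in clusters that each receive about $\log k$ selected nodes. With high probability every cluster is hit, so the bottleneck distance permits no routing between clusters. Yet a typical cluster has relative imbalance of order $1/\sqrt{\log k}$. This already happens for $f=1$.

**Hubs cover nodes that they cannot serve.** Put about $\log k$ selected nodes at the center of a unit ball. Surround them with $\kappa$ mutually distant leaves, each receiving about $b$ selected nodes. The hub covers all the leaves, but it cannot absorb their total imbalance $\kappa\sqrt b$ once this exceeds a large multiple of $\log k$. At that point the relative imbalance $1/\sqrt b$ has order $\kappa/\log k$.

**Remark 1.** The upper bound in Theorem 1 says that no configuration is worse than these two by more than a constant factor.

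## 5 RANDOM PRUNING AS RANDOM MATCHING

All proofs for this section are in Appendix A.

### 5.1 Modelling

An averaging argument reduces the upper bound to $n=m=k$, where the flow is a maximum matching. We therefore consider a graph $G$ on a set $V$ of $N$ vertices. We write $x\sim y$ if $x$ and $y$ are adjacent *or equal*. For $A\subseteq V$, let $\alpha(A)$ be the independence number of $G[A]$, and put $a=\alpha(V)$.

Color the vertices by independent uniform signs $\epsilon_x$. Let $U$ be the number of vertices missed by a maximum matching of bichromatic edges.

Coverage enters only through the following lemma. It implies that the vertices with small neighborhoods contain no large independent set.

**Lemma 2.** *Let $\mathcal S$ be a uniform $k$-subset of an $N$-element set, with $p=k/N\le0.9$. Define $D$ by $(1-p)^{-D}=k/\ln^4k$. Let $(B_x)_{x\in I}$ be subsets of size less than $D$, with no element in more than $\kappa$ of them. If $\mathcal S$ meets all of them with probability at least $1/\ln k$, then $|I|\le2\kappa k/\ln^2k$.*

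### 5.2 Approximate Routing

We replace Dudley's partition by a doubly stochastic matrix. It is built by progressive filling, as in max-min fair allocation [12], and analyzed by a greedy argument in the style of the Caro–Wei bound [13].

**Lemma 3.** *There is $q\in(0,1]^V$ such that $Q_{xy}=\min(q_x,q_y)\mathbf 1_{x\sim y}$ is doubly stochastic and $\sum_{x\in A}q_x\le\alpha(A)$ for every $A\subseteq V$.*

Put $Z=Q\epsilon$. The lemma gives
$$\mathbb EZ_x^2=\sum_yQ_{xy}^2\le q_x,\qquad \|Q\|_F^2\le\operatorname{tr}Q\le a.\tag{1}$$
Routing by $Q$ alone yields deficiency $O(\sqrt{\kappa/\ell})$. This is not tight, because it overlooks the imbalance that hubs can absorb. We capture that effect in the dual problem.

### 5.3 Results and Analysis

Call $u\in\{\pm1\}^V$ *admissible* if $u_x\le u_y$ whenever $x\sim y$, $\epsilon_x=1$ and $\epsilon_y=-1$. Equivalently, the set $Y=\{x:u_x=\epsilon_x\}$ spans no bichromatic edge. Since $\langle\epsilon,u\rangle=2|Y|-N$, König's theorem gives
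$$U=\max\{\langle\epsilon,u\rangle:u\text{ admissible}\}.$$
Admissible vectors are closed under coordinatewise minimum and maximum. So are the maximizers, because the objective is linear. From now on, $u=u(\epsilon)$ is the least maximizer.

Admissibility gives
$$\langle\epsilon-Q\epsilon,u\rangle=\tfrac12\sum_{x,y}Q_{xy}(\epsilon_x-\epsilon_y)(u_x-u_y)\le0,$$
and hence
$$0\le\mathbb EU\le M:=\mathbb E\langle Z,u\rangle.\tag{2}$$

Let $u_x^\pm$ be the value of $u_x$ when $\epsilon_x$ is reset to $\pm1$. Define
$$g_x=\tfrac12(u_x^+-u_x^-),\qquad V_\pm=\{x:g_x=\pm1\},\qquad e_{xy}=(u_x^+-u_y^-)_+ .$$
The set $V_-$ plays the role of the saturated hubs. Outside $V_-$, the variables $e_{xy}$ control how much $u$ changes along edges.

**Lemma 4.** *We have $\mathbb EU=\mathbb E|V_+|-\mathbb E|V_-|$. Moreover, every symmetric nonnegative matrix $P$ supported on $\{x\sim y\}$ satisfies*
$$\mathbb E\sum_{x,y}P_{xy}e_{xy}\le4\,\mathbb E\langle P\epsilon,u\rangle+6\operatorname{tr}P.$$

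The key step bounds $V_-$ in terms of $M$ itself, which lets us close the estimate.

**Lemma 5.** $\mathbb E|V_-|\le C(M+a+\log(N+1))$.

Together, the lemmas give our main technical result.

**Theorem 6.** *Let $1\le D\le N$ and $\kappa\ge1$. Suppose that sets $B_x\subseteq\{y:y\sim x\}$ satisfy two conditions:*

*(i) For every independent set $I$, each vertex lies in at most $\kappa$ of the sets $B_x$ with $x\in I$.*

*(ii) The set $L=\{x:|B_x|<D\}$ has $\alpha(L)\le3\kappa N/D^2$.*

*Then*
$$\frac{\mathbb EU}N\le\sqrt{\frac2{\pi D}}+C\Big(\frac\kappa D+\frac{\sqrt\kappa}{D^{3/4}}\Big).$$

In particular, this holds for every graph with minimum degree at least $D-1$ and no induced star $K_{1,\kappa+1}$.

### 5.4 Sensitivity to Distribution Shift

Under a natural split, even the full training set may fail to represent the test set. It is then the appropriate benchmark.

**Theorem 7.** *Fix any representations and any training and test sets. Let $\mathcal S$ be a uniform $k$-subset of the training set, with $k\le0.9n$. For all $r_0\ge0$ and $\rho>0$,*
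$$\mathbb E\,\mathrm{def}_{r_0+\rho\Delta(\mathcal S)}(\mathcal S)\le\mathrm{def}_{r_0}(\mathcal V^{(\mathrm{tr})})+C\sqrt{\kappa_f(\rho)/\ell}.$$

There is no restriction on $m$ here. The loss again vanishes when $\kappa_f(\rho)=o(\log k)$, and it is dimension-free for $\rho>\sqrt2$.

## 6 CONCLUSIONS AND FUTURE DIRECTIONS

Under a random split with $m\ge k$, coverage by a random subset forces representativeness exactly when the strict kissing number is $o(\log k)$. The worst-case rate is logarithmic, and multiplying the radius by any constant above $\sqrt2$ makes it independent of the dimension. These are worst-case statements about the flow term, and the test error on a particular dataset may be much smaller. We leave open the sharp rate for $m<k$, and whether the loss in Theorem 7 can be improved for $\rho\ge1$.

## A FULL THEORETICAL ANALYSIS

We use three facts.

**(F1)** For every real vector $w$,
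$$\big|\,\mathbb E|\langle w,\epsilon\rangle|-\sqrt{2/\pi}\,\|w\|_2\big|\le C\|w\|_\infty .$$
Indeed, the $L^1$ Berry–Esseen theorem [14] bounds the Wasserstein distance from $\langle w,\epsilon\rangle$ to $\mathcal N(0,\|w\|_2^2)$ by $C\sum_i|w_i|^3/\|w\|_2^2$.

**(F2)** Let $\beta(b)=\mathbb E(\mathrm{Bin}(k,b/k)-b)_+$. By [15], $\mathbb E|\mathrm{Bin}(k,p)-kp|\ge\sqrt{kp(1-p)/2}$ for $1/k\le p\le1-1/k$. Hence $\beta(b)\ge\sqrt b/4$ for $1\le b\le k/2$. For $b\le1$, we have $\beta(b)=b(1-b/k)^k\ge b(1-b)$.

**(F3)** For even $N$, replacing independent signs by a uniform bisection changes $\mathbb EU$ by at most $\sqrt N$. Indeed, flipping $|\sum_x\epsilon_x|/2$ uniformly chosen majority signs produces a uniform bisection, and each flip changes $U$ by at most $2$.

### A.1 Lower bounds in Theorem 1

For the first two constructions, we draw all representations independently from one distribution. A lower bound on the average over $H$ then holds for some fixed $H$. Let $\mu_S$ and $\mu_T$ be the empirical distributions of the selected nodes and the test nodes. They are independent.

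**Clusters.** Take $\lfloor k/\bar\ell\rfloor$ distinct equiprobable points. Each has probability $b/k$ with $\bar\ell\le b\le2\bar\ell$. The probability that some point receives no selected node is at most $(k/\bar\ell)e^{-\bar\ell}\le1/\ell$. Otherwise $\Delta(\mathcal S)=0$.

We have $\mathrm{def}_0(\mathcal S)=\sum_z(\mu_S(z)-\mu_T(z))_+$. Jensen's inequality over $\mu_T$ and (F2) give
$$\Gamma\ge\beta(b)/b-1/\ell\ge c/\sqrt\ell .$$

**Hubs.** Choose an integer $j\le\kappa$ and $b>0$ with $\bar\ell+jb\le\ell^3$. A gadget consists of a hub and $j$ leaves within distance $1$ of it, where the leaves are at pairwise distances greater than $\rho$. Place $t=\lfloor k/(\bar\ell+jb)\rfloor$ gadgets at mutual distances greater than $\rho$. Give each leaf probability $b/k$, and share the remainder equally among the hubs.

Each hub has probability at least $\bar\ell/k$. Thus, except with probability $1/\ell$, all hubs are hit and $\Delta(\mathcal S)\le1$. At radius $\rho$, a selected node at a leaf can serve only test nodes at that leaf or at a hub. Therefore
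$$\mathrm{def}_\rho(\mathcal S)\ge\sum_{\text{leaves }z}(\mu_S(z)-\mu_T(z))_+-\mu_T(\text{hubs}).$$
The hubs have total probability at most $(t\bar\ell+\ell^3)/k$. Jensen's inequality now gives
$$\Gamma\ge\frac{j\beta(b)-\bar\ell}{\bar\ell+jb}-\frac2\ell.\tag{3}$$

If $\kappa\ge\sqrt\ell$, take $j=\min(\kappa,8\bar\ell)$ and $b=(8\bar\ell/j)^2$. Then $j\beta(b)\ge2\bar\ell$ and $\bar\ell+jb\le72\bar\ell^2/j$. So
$$\Gamma\ge \frac j{72\bar\ell}-\frac2\ell\ge c\min(1,\kappa/\ell).$$
If $\kappa<\sqrt\ell$, the cluster bound already suffices.

If $\kappa/\ell\to\infty$, take $j=\min(\kappa,\bar\ell^2)$ and $b=\sqrt{\bar\ell/j}$. Then $b\to0$ and $jb/\bar\ell\to\infty$, so the right side of (3) tends to $1$ by (F2).

**The sharp constant.** Let $n=m=k$ and $N=2k$. Divide the nodes into $\lfloor N/\bar\ell\rfloor$ groups of size at least $\bar\ell$, and place each group at its own point. A group contains no training node with probability at most $2^{-\bar\ell}\le1/k$. Hence $\Delta(\mathcal S)=0$ except with probability $2/\ell$.

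At radius zero the deficiency is $U/N$, where $U$ is the sum of the absolute imbalances of the groups. By (F1) and (F3),
$$\Gamma\ge\frac{\lfloor N/\bar\ell\rfloor}N\Big(\sqrt{2\bar\ell/\pi}-C\Big)-\frac1{\sqrt N}-\frac2\ell\ge\sqrt{\frac2{\pi\ell}}-\frac C\ell.\qquad\square$$

### A.2 Proofs of Lemmas 2 and 3

**Lemma 2.** Keep each element independently with probability $p$, and let $R$ count the sets $B_x$ that are missed. At least $k$ elements are kept with probability at least $1/2$, since an integer binomial mean is a median. By monotonicity, $\mathbb P(R=0)\ge1/(2\ln k)$.

Let $R_v$ count the indices $x$ for which $v\in B_x$ and $B_x\setminus\{v\}$ is missed. Toggling $v$ changes $R$ by $R_v\le\kappa$. The Efron–Stein inequality gives
$$\operatorname{Var}R\le p(1-p)\sum_v\mathbb ER_v^2\le\kappa p\sum_{x\in I}|B_x|(1-p)^{|B_x|}\le\kappa pD\,\mathbb ER.$$
Also, $pD\le\ln k$ and $\mathbb ER\ge|I|\ln^4k/k$. For nonempty $I$, Chebyshev's inequality yields
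$$\frac1{2\ln k}\le\frac{\kappa k}{|I|\ln^3k}.\qquad\square$$

**Lemma 3.** Increase all the $q_x$ from zero at unit speed, and freeze $q_x$ when row $x$ of $Q$ first sums to one. That row never changes afterwards, since each entry is a minimum with $q_x$. Because $Q_{xx}=q_x$, every coordinate freezes by time one. The final matrix is symmetric with unit row sums.

Given $A$, repeatedly choose a remaining $x\in A$ with the largest $q_x$, and delete all remaining $y\sim x$. Each deleted $y$ has $q_y=Q_{xy}$, so each round deletes $q$-mass at most one. The chosen vertices are independent, so there are at most $\alpha(A)$ rounds. $\square$

### A.3 Proof of Lemma 4

The variables $u_x^\pm$ do not depend on $\epsilon_x$. Thus $\mathbb E[\epsilon_xu_x]=\mathbb Eg_x$, and summing over $x$ proves the identity.

Next we show that *$u_x$ is nondecreasing in $\epsilon_v$ for every $v\ne x$*, using the lattice argument of Topkis [16]. Fix the other signs. For $w$ admissible on $G-v$, put $F(w)=\sum_{x\ne v}\epsilon_xw_x$. The best admissible choice at $v$ contributes
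$$\phi^+(w)=\min\{w_y:y\ne v,\ y\sim v,\ \epsilon_y=-1\}\quad\text{if }\epsilon_v=1,$$
$$\phi^-(w)=-\max\{w_y:y\ne v,\ y\sim v,\ \epsilon_y=1\}\quad\text{if }\epsilon_v=-1.$$
Here $\min\emptyset=1$ and $\max\emptyset=-1$. The function $\phi^+$ is nondecreasing and $\phi^-$ is nonincreasing.

Let $w$ and $w'$ be the restrictions to $G-v$ of the least maximizers for $\epsilon_v=-1$ and $\epsilon_v=1$, respectively. Optimality of $w'$ and monotonicity of $\phi^+$ imply $F(w')\ge F(w\vee w')$. By linearity, $F(w\wedge w')\ge F(w)$. Since also $\phi^-(w\wedge w')\ge\phi^-(w)$, the vector $w\wedge w'$ extends to a maximizer for $\epsilon_v=-1$. Minimality gives $w\le w'$, as claimed.

Write $\partial_y$ for the value at $\epsilon_y=1$ minus the value at $\epsilon_y=-1$. Put $\iota_{xy}=\mathbb E[\epsilon_yu_x]$. For $x\neq y$,
$$\iota_{xy}=\tfrac14\mathbb E[\partial_yu_x^++\partial_yu_x^-],$$
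and both differences are nonnegative.

Suppose also that $x\sim y$. After resetting $(\epsilon_x,\epsilon_y)$ to $(1,-1)$, admissibility gives $u_x^+\le u_y^-$. Undoing the reset, we obtain
$$e_{xy}\le\mathbf 1_{\epsilon_y=1}\,\partial_yu_x^++\mathbf 1_{\epsilon_x=-1}\,\partial_xu_y^- .$$
Hence $\mathbb Ee_{xy}\le2\iota_{xy}+2\iota_{yx}$. On the diagonal, $e_{xx}\le2\le4\iota_{xx}+6$. Multiplying by $P_{xy}$ and summing completes the proof. $\square$

### A.4 Proof of Lemma 5

By Lemma 4, $\mathbb E|V_-|\le\mathbb E|V_+|$, so it suffices to bound the latter. We first show that $V_+$ is close to a member of a small deterministic family. We then use the fact that $V_+$ spans no bichromatic edge.

**Step 1: $g$ is close to a fixed low-dimensional space.** Let
$$J=\sum_{x,y}Q_{xy}|u_x^+-u_y^-| .$$
The same sum without absolute values equals $2\sum_xg_x$, whose mean is nonnegative. Since $|t|=2t_+-t$, Lemma 4 and (1) give
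$$\mathbb EJ\le8M+12a.\tag{4}$$
We have $2(g_x+g_y)=(u_x^+-u_y^-)+(u_y^+-u_x^-)$ and $|g_x+g_y|\le2$. By Jensen's inequality and the symmetry of $Q$,
$$\|g+Qg\|_2^2\le\sum_{x,y}Q_{xy}(g_x+g_y)^2\le2J.$$

Let $E$ be the span of the eigenvectors of $Q$ with eigenvalue at most $-1/2$, and let $\Pi$ be the orthogonal projection onto $E$. By (1), $\dim E\le4a$. On $E^\perp$, every eigenvalue of $Q$ exceeds $-1/2$. Therefore
$$\|g-\Pi g\|_2^2\le4\|g+Qg\|_2^2\le8J.$$

**Step 2: discretization.** For each $j\in\{0,\dots,N\}$, fix a $(\sqrt j/8)$-net of the ball of radius $\sqrt j$ in $E$. The usual volume bound allows at most $17^{4a}$ points per net. For each net point $z$, form the set $\{x:z_x>1/2\}$. These sets make up a deterministic family $\mathcal F$ with $|\mathcal F|\le(N+1)17^{4a}$.

Take $j=\|g\|_2^2=|V_+|+|V_-|$, and choose a net point $z$ within $\sqrt j/8$ of $\Pi g$. By Pythagoras, $\|g-z\|_2^2\le8J+j/64$. Let $A\in\mathcal F$ be the corresponding set. Every $x\in A\triangle V_+$ has $|g_x-z_x|\ge1/2$, so
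$$|A\triangle V_+|\le32J+j/16.\tag{5}$$

**Step 3: counting.** Call a set *pure* if it spans no bichromatic edge. A fixed set $Y$ induces at most $a$ components, so it is pure with probability at most $2^{a-|Y|}$. For a fixed set $A$, define
$$\Psi(A)=\max\{|Y|-4|A\setminus Y|:\ Y\subseteq A\text{ pure}\}.$$
Then
$$\mathbb E\,2^{\Psi(A)/2}\le\sum_{Y\subseteq A}2^{a-|Y|/2-2|A\setminus Y|}=2^a\big(2^{-1/2}+\tfrac14\big)^{|A|}\le2^a.$$
By Jensen's inequality, $\Psi^*=\max_{A\in\mathcal F}\Psi(A)$ satisfies
$$\mathbb E\Psi^*\le2\log_2(2^a|\mathcal F|)\le C(a+\log(N+1)).$$

On $V_+$ we have $u_x=\epsilon_x$, so $V_+$ is pure. Taking $Y=A\cap V_+$ for the set $A$ in (5) gives
$$|V_+|\le\Psi^*+4|A\triangle V_+|\le\Psi^*+128J+\tfrac14(|V_+|+|V_-|).$$
Take expectations and use $\mathbb E|V_-|\le\mathbb E|V_+|$. This yields $\mathbb E|V_+|\le2\mathbb E\Psi^*+256\,\mathbb EJ$, and (4) finishes the proof. $\square$

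### A.5 Proof of Theorem 6

Put $s=1/\sqrt D$ and $\theta=\kappa/D$. By (i), an independent set outside $L$ has at most $\kappa N/D$ vertices. Together with (ii), this gives $a\le4\theta N$.

Define $K_{xy}=\mathbf 1_{y\in B_x}/|B_x|$ for $x\notin L$, and let the rows indexed by $L$ be zero. Both $K$ and $QK$ have entries in $[0,1/D]$ that sum to at most $N$. Hence both have Frobenius norm at most $s\sqrt N$. Decompose
$$\langle Z,u\rangle=\sum_{x\in L}Z_xu_x+\langle K^{\mathsf T}Q\epsilon,u\rangle+\sum_{x,y}Z_xK_{xy}(u_x-u_y).\tag{6}$$

**First term.** By (1) and Lemma 3, its mean is at most
$$\sum_{x\in L}\sqrt{q_x}\le\sqrt{N\alpha(L)}\le2\theta N.$$

**Second term.** It is at most $\|K^{\mathsf T}Q\epsilon\|_1$. Apply (F1) to each row, followed by Cauchy–Schwarz. The mean is at most
$$\sqrt{2/\pi}\,\sqrt N\|QK\|_F+CN/D\le\sqrt{2/\pi}\,sN+C\theta N.$$

**Third term.** Outside $V_-$ we have $u_x^-\le u_x\le u_x^+$. Thus, for all $x,y$,
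$$|u_x-u_y|\le e_{xy}+e_{yx}+2\cdot\mathbf 1_{x\in V_-}+2\cdot\mathbf 1_{y\in V_-}.$$
The third term is therefore at most $\sum_x|Z_x|(b_x+2h_x)$, where
$$b_x=\sum_yK_{xy}(e_{xy}+e_{yx})+2\cdot\mathbf 1_{x\in V_-}\in[0,6],\qquad h_x=\sum_{y\in V_-}K_{xy}\in[0,1].$$

For $b$, apply Lemma 4 with $P=K+K^{\mathsf T}$. We have $\mathbb E\|P\epsilon\|_1\le\sqrt N\|P\|_F\le2sN$ and $\operatorname{tr}P\le2N/D$. It follows that $\mathbb E\sum_xb_x\le20sN+2\mathbb E|V_-|$. By Cauchy–Schwarz and (1),
$$\mathbb E\sum_x|Z_x|b_x\le\Big(6a\,\mathbb E\sum_xb_x\Big)^{1/2}\le C\sqrt{\theta N\,(sN+\mathbb E|V_-|)}.$$

For $h$, condition (i) gives $\sum_{x\in I}h_x\le\theta|V_-|$ for every independent set $I$. Hence $\alpha(\{h>t\})\le\theta|V_-|/t$ for $t>0$. Lemma 3 holds for all subsets at once, including these random ones, so
$$\sum_xq_xh_x^2=\int_0^12t\sum_{x:h_x>t}q_x\,dt\le2\theta|V_-|.$$
Since $\mathbb E\sum_xZ_x^2/q_x\le N$, Cauchy–Schwarz gives
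$$\mathbb E\sum_x|Z_x|h_x\le\sqrt{2\theta N\,\mathbb E|V_-|}.$$

**Closing the estimate.** Because $D\le N$, we have $\log(N+1)\le CsN$. Lemma 5 then gives $\mathbb E|V_-|\le C(M+\theta N+sN)$. Writing $\bar M=M/N$ and taking expectations in (6),
$$\bar M\le\sqrt{2/\pi}\,s+C\theta+C\sqrt{\theta(\bar M+\theta+s)}.$$
The AM–GM inequality first gives $\bar M\le C(s+\theta)$. Substituting this into the right side gives
$$\bar M\le\sqrt{2/\pi}\,s+C(\theta+\sqrt{\theta s}).$$
The theorem follows from (2). $\square$

### A.6 Upper bound in Theorem 1

For each $k$-subset $T$ of the test set, take an optimal plan between $T$ and $\mathcal S$ at $\rho$ times their own bottleneck distance. This radius is at most $\rho\Delta(\mathcal S)$. The average of these plans has row sums at most $(k/m)(1/k)=1/m$, so it is a plan for the whole test set.

For uniformly random $T$, conditionally on $\mathcal S\cup T$, the pair $(\mathcal S,T)$ is a uniform bisection. It therefore suffices to treat $n=m=k$. Put $N=2k$.

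Let $r$ be the smallest number with $\mathbb P(\Delta(\mathcal S)\le r)\ge1/\ln k$. It is deterministic, and $\mathbb P(\Delta(\mathcal S)<r)\le1/\ln k$. Let $G$ join nodes at distance at most $\rho r$, and let $B_x$ consist of the nodes within distance $r$ of $x$. Since $\rho\ge1$, every $y\in B_x$ satisfies $y\sim x$.

Condition (i) of Theorem 6 holds by Definition 2.2. For (ii), note that $\Delta(\mathcal S)\le r$ exactly when $\mathcal S$ meets every $B_x$. Apply Lemma 2 to a largest independent subset of $L$, with $p=1/2$ and $D=\ell-4\log_2\ln k$. It gives
$$\alpha(L)\le\kappa N/\ln^2k\le3\kappa N/D^2.$$

By integrality of bipartite matching, $\mathrm{def}_{\rho r}(\mathcal S)=U/N$ for the coloring given by the bisection. Monotonicity in the radius, (F3) and Theorem 6 now give
$$\mathbb E\,\mathrm{def}_{\rho\Delta(\mathcal S)}(\mathcal S)\le\frac1{\ln k}+\frac1{\sqrt N}+\sqrt{\frac2{\pi D}}+C\Big(\frac\kappa D+\frac{\sqrt\kappa}{D^{3/4}}\Big).$$
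Finally, $D\ge\ell/2$ and $D^{-1/2}\le\ell^{-1/2}+C/\ell$. All the extra terms are absorbed into $C\kappa/\ell$. $\square$

### A.7 Proof of Theorem 7

Put $\kappa=\kappa_f(\rho)$, and define $r$ as in A.6. Let $G$ join *test* nodes at distance at most $\rho r$. Let $B_x$ be the set of *training* nodes within distance $r$ of the test node $x$. Take $D$ from Lemma 2 with $p=k/n$. Since $p\le0.9$, we have $D\ge c\ell/p$.

Consider an independent set of $G$. By Lemma 2, it has at most $2\kappa k/\ln^2k$ members with $|B_x|<D$. By double counting, it has at most $\kappa n/D$ others. Thus $a\le C\kappa k/\ell$.

Let $\pi$ be an optimal $r_0$-plan for the full training set, and take $Q$ from Lemma 3. Then $\pi'=Q\pi$ is an $(r_0+\rho r)$-plan with the same total mass, and $\pi'_{xy}\le q_x/n$.

Keep the columns of $\pi'$ indexed by $\mathcal S$ and multiply them by $n/k$. The column sums are now at most $1/k$, and the expected total mass is unchanged. The sum of row $x$ has mean at most $1/m$. Sampling without replacement does not increase variance, so its variance is at most
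$$\frac nk\sum_y(\pi'_{xy})^2\le\frac{q_x}{km}.$$

Scale down every row whose sum exceeds $1/m$. This produces a plan for $\mathcal S$, and the expected mass lost is at most
$$\sum_x\sqrt{\frac{q_x}{km}}\le\sqrt{\frac ak}\le C\sqrt{\kappa/\ell}.$$
The event $\Delta(\mathcal S)<r$ adds at most $1/\ln k$, which is absorbed into the same bound. $\square$
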